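\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Synchronization of the power-law dynamic\\ in its whole ergodic region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-law dynamic is an SDE model of stochastic gradient descent whose noise covariance is quadratic in the state. We ask when its solutions merge if they are driven by the same Brownian motion. We prove that they merge exponentially fast, uniformly on bounded sets, whenever a stationary distribution exists. For every $p>0$, the solutions contract in $L^p$ exactly when there is a stationary distribution with a finite $p$-th moment, and this also holds for the discretization with any step size. As an application, we compare the continuous and discrete exit times from large balls path by path, with no restriction on the time horizon.

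\medskip
\noindent\textbf{Keywords:} stochastic gradient descent $\cdot$ power-law dynamic $\cdot$ synchronous coupling $\cdot$ random attractor $\cdot$ first exit time
\end{abstract}

\section{Introduction}

Most deep neural networks are trained by stochastic gradient descent (SGD) or one of its variants. A common way to understand the effect of the gradient noise is to replace the algorithm by a stochastic differential equation (SDE) \cite{LTE}. The size of the noise depends on the model parameters, and this dependence can produce heavy-tailed stationary distributions \cite{GSZ,HM,JKR}.

The \emph{power-law dynamic} of Meng et al.\ \cite{Meng} describes this effect near a local minimum. Its drift is linear, and its noise covariance is a fixed matrix times a quadratic function of the state. Chen, Du, Ma and Meng \cite{CDMM} proved that it is ergodic for small learning rates. Their method is the synchronous coupling, in which two solutions are driven by the same Brownian motion. They used this coupling again to compare, in dimension one, the exit times of the dynamic and of its discretization. It is natural to ask how far the method reaches: \emph{can the power-law dynamic be ergodic while its synchronous coupling fails?}

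For general diffusions this can happen, because ergodicity concerns one trajectory and synchronization concerns two. A recent example of a failing synchronous coupling is \cite[Proposition 3.18]{GGH}; see also \cite{DT} for autoregressions. One-dimensional diffusions can be handled by monotonicity. In higher dimensions, general criteria such as those of \cite{FGS} take local stability of the flow as an input, and that is the difficult point here. The closest result we know is due to He, Farghly, Balasubramanian and Erdogdu \cite{HFBE}. They treat reversible diffusions that include the isotropic power-law dynamic, and their mean-square method works there as long as the variance is finite. The discretized dynamic is a vector autoregression with ARCH errors. The known sharp stationarity conditions for such models \cite{BK,Ling} concern laws, while the usual condition for paths to merge, a Lipschitz constant below one on average \cite{DF,WS}, is strictly stronger.

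In this paper we show that the answer is no, in every dimension and without any commutation or moment assumption. Section 2 recalls the model and an affine SDE with the same transition probabilities. In Section 3 we show that the derivative of the nonlinear flow is a conditional expectation of the derivative of the affine flow. Section 4 turns this into a contraction estimate with the optimal rate, for the dynamic and for its discretization. In Section 5 we prove that all trajectories in a bounded set merge simultaneously, so that the random attractor is a single point. Section 6 applies the contraction to first exit times.

Several of our tools are borrowed. The affine representation is well known for Gaussian AR-ARCH models \cite{KP,Ling}. Conditioning a derivative flow on one trajectory is the technique of Elworthy and Yor \cite{EY}, developed in \cite{ELL}. Weighted bounds on derivatives of random maps go back to Steinsaltz \cite{St}, and the volume argument in Section 5 is in the spirit of Przytycki \cite{Pr}. The new point is that the conditioned affine flow is exactly the derivative of the synchronous flow, and that this identity remains useful when the mean is infinite.

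\section{Background and preliminaries on power-law dynamic}

\subsection{Background in machine learning}

Let $v\in\R^d$ be the displacement of the parameter from a local minimum with Hessian $H$. In \cite{CDMM} the covariance of the gradient noise is modelled by $\Sigma_g(1+v^T\Sigma_Hv)$, where $\Sigma_g$ and $\Sigma_H$ are positive definite. With learning rate $\eta$, the power-law dynamic is
\begin{equation}\label{orig}
dv_t=-Hv_t\,dt+\sqrt{\eta(1+v_t^T\Sigma_Hv_t)}\;\Sigma_g^{1/2}dB_t .
\end{equation}
Put $Y=\Sigma_H^{1/2}v$, $M=\Sigma_H^{1/2}H\Sigma_H^{-1/2}$, $S=\sqrt\eta\,\Sigma_H^{1/2}\Sigma_g^{1/2}$ and $\br y=\sqrt{1+|y|^2}$. The dynamic and its Euler discretization with step size $\epsilon$ become
\begin{align}
dY_t&=-MY_t\,dt+\br{Y_t}S\,dB_t,\label{cont}\\
Z_{k+1}&=(I-\epsilon M)Z_k+\br{Z_k}S\,\Delta B_k,\qquad \Delta B_k=B_{(k+1)\epsilon}-B_{k\epsilon}.\label{disc}
\end{align}
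From now on, $M$ may be any real matrix and $S$ any invertible matrix.

\subsection{Preliminaries}

Up to the end of Section 4 we treat \eqref{cont} and \eqref{disc} together. In the discrete case, $\epsilon>0$ is arbitrary, $t\in\mathbb N$ counts the steps, and $Y_t$ stands for $Z_t$. Positive constants $C,c$ may change from line to line and may depend on the model and on the exponents involved. The norm of a matrix is its operator norm.

Take $B$ two-sided and let $\varphi_{s,t}$ be the solution map from time $s$ to time $t$. Write $Y^x_t=\varphi_{0,t}(x)$ and $J_t(x)=D\varphi_{0,t}(x)$. The coefficients are globally Lipschitz, so for every $q>0$
\begin{equation}\label{short}
\sup_x\E\sup_{t\le2}\Big(\|J_t(x)\|^q+\big(\br{Y_t^x}/\br x\big)^q\Big)<\infty .
\end{equation}
In the continuous case, $\log\br{Y_t}$ is an It\^o process with bounded coefficients, so the same bound holds for $(\br x/\br{Y^x_t})^q$.

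Let $\beta$ and $W$ be independent standard Brownian motions in $\R^d$ and $\R^{d\times d}$. The \emph{affine dynamic} is
\begin{equation}\label{aff}
dX_t=-MX_t\,dt+S\,(d\beta_t+dW_t\,X_t),
\end{equation}
or its Euler discretization in the discrete case. Its solution has the form $X_t^x=\Phi_tx+b_t$. It has the same transition probabilities as $Y$, but a different two-point motion. Given $W$, the vector $X_1^x$ is Gaussian with a nondegenerate covariance that does not depend on $x$. By submultiplicativity we can define
\[
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\E\|\Phi_t\|^p=\inf_{t>0}\frac1t\log\E\|\Phi_t\|^p,\qquad p\ge0 .
\]
We record two standard properties.

\begin{lemma}\label{lem:Lambda}
(i) We have $e^{\Lambda(p)t}\le\E\|\Phi_t\|^p\le Ce^{\Lambda(p)t}$, with $C$ locally uniform in $p\in(0,\infty)$.

(ii) The function $\Lambda$ is convex. There is $\alpha\in[0,\infty)$ such that $\{p:\Lambda(p)<0\}=(0,\alpha)$ and $\Lambda(\alpha)=0$.
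\end{lemma}

\begin{proof}
Put $m_t=\E\|\Phi_t\|^p$. For unit vectors $u,w$, the variable $u^T\Phi_1w$ has positive variance, so $\E|u^T\Phi_1w|^p\ge c$ by compactness. Taking top singular vectors, we get $\E\|A\Phi_1A'\|^p\ge c\|A\|^p\|A'\|^p$ for all matrices $A,A'$. Hence $m_1m_{t+s}\ge m_{t+s+1}\ge c\,m_tm_s$. Thus $c\,m_t/m_1$ is supermultiplicative, which gives (i).

Convexity follows from H\"older's inequality, and $\Lambda(0)=0$. Moreover $\Lambda(p)\ge\log\E|\det\Phi_1|^{p/d}$. The variable $\det\Phi_1$ is lognormal in the continuous case and a nonconstant polynomial in Gaussian variables in the discrete case. It is therefore unbounded, so $\Lambda(p)>0$ for large $p$. This gives (ii).
\end{proof}

\section{Property of the derivative flow}

In this section we link the two flows. We write $\wedge^kA$ for the $k$-th exterior power of a matrix $A$. Its norm is the product of the $k$ largest singular values of $A$.

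\begin{theorem}\label{thm:filter}
Fix $x$ and define $B$ by $dB_t=(d\beta_t+dW_tX^x_t)/\br{X^x_t}$, with increments in place of differentials in the discrete case. Let $(\mathcal B_t)$ be its filtration, and drive $Y$ by $B$. Then $Y^x=X^x$, and
\begin{equation}\label{filter}
\wedge^kJ_t(x)=\E\big[\wedge^k\Phi_t\,\big|\,\mathcal B_t\big],\qquad 1\le k\le d .
\end{equation}
Consequently, for every measurable function $w\ge0$ and every $q\ge1$,
\begin{equation}\label{jensen}
\E\big[\|\wedge^kJ_t(x)\|^q\,w(Y_t^x)\big]\le\E\big[\|\wedge^k\Phi_t\|^q\,w(\Phi_tx+b_t)\big].
\end{equation}
In the continuous case, the same holds for $x\ne0$ when $\br\cdot$ is replaced by $|\cdot|$ and $\beta$ by $0$.
\end{theorem}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of $(\beta,W)$, and put $N_t=X_t^x/\br{X_t^x}$.

We begin with the continuous case. By L\'evy's theorem $B$ is an $(\mathcal F_t)$-Brownian motion, and pathwise uniqueness gives $Y^x=X^x$. The covariation of $W^{ij}$ and $B^l$ is $\delta_{il}N^j_t\,dt$, and
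\[
d\Phi=(-M\,dt+S\,dW)\,\Phi,\qquad dJ=(-M\,dt+S\,dB\,N^T)\,J .
\]
For all vectors $u,u'$, the It\^o products $S\,dWu\wedge S\,dWu'$ and $S\,dB\wedge S\,dB$ are multiples of $\sum_iSe_i\wedge Se_i\,dt=0$. So no second-order term appears when we pass to exterior powers. Write $A^{[k]}=\frac{d}{ds}\wedge^k(I+sA)|_{s=0}$ and $G_{ij}=(Se_ie_j^T)^{[k]}$. Then $\Xi=\wedge^k\Phi$ and $\Theta=\wedge^kJ$ satisfy
\[
d\Xi=-M^{[k]}\Xi\,dt+\sum_{i,j}G_{ij}\Xi\,dW^{ij},\qquad
d\Theta=-M^{[k]}\Theta\,dt+\sum_{i,j}G_{ij}\Theta\,N^jdB^i .
\]
Let $\Delta_t=\E[\Xi_t|\mathcal B_t]-\Theta_t$. Every $F\in L^2(\mathcal B_t)$ can be written as $\E F+\int_0^tf_s\cdot dB_s$, with $f$ predictable for $(\mathcal B_s)$. In particular $\E[F|\mathcal F_s]$ is $\mathcal B_s$-measurable, and It\^o's isometry gives
\[
\E[F\Delta_t]=-\int_0^tM^{[k]}\,\E[F\Delta_s]\,ds+\sum_{i,j}\int_0^tG_{ij}\,\E[f^i_sN^j_s\Delta_s]\,ds .
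\]
Taking the supremum over $\E F^2\le1$, we obtain $\E\|\Delta_t\|^2\le C(1+t)\int_0^t\E\|\Delta_s\|^2ds$. Gronwall's inequality yields $\Delta=0$. The argument is unchanged for $|\cdot|$ and $\beta=0$, because $\Phi_tx$ never vanishes.

In the discrete case, $\Delta B_n$ has law $\mathcal N(0,\epsilon I)$ and is independent of $\mathcal F_n$. Given $\mathcal F_n$ and $\Delta B_n$, the matrix $\Delta W_n$ has independent rows and mean $\Delta B_nN_n^T$. The minors of $S^{-1}(I-\epsilon M)+\Delta W_n$ are multilinear in its rows, so
\[
\E[\wedge^k\Phi_{n+1}\,|\,\mathcal F_n,\Delta B_n]=\wedge^k(I-\epsilon M+S\Delta B_nN_n^T)\,\wedge^k\Phi_n .
\]
The matrix in parentheses is the derivative of one step of \eqref{disc}. Conditioning on $\mathcal B_{n+1}$ gives \eqref{filter} by induction.

Finally, \eqref{jensen} is Jensen's inequality, since $X_t^x=Y_t^x$ is $\mathcal B_t$-measurable.
\end{proof}

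\begin{remark}
The identity does not make the nonlinear flow contract as fast as the affine one. In the stationary continuous case with $d=1$, the Lyapunov exponent of $J$ is $-M-\frac12S^2\,\E N^2$. This is strictly larger than the exponent $-M-\frac12S^2$ of $\Phi$. Also, $\E\|\Phi_t\|$ does not decay when $\alpha\le1$, so \eqref{jensen} with $w=1$ is then useless. What helps is that a large $\Phi_t$ usually sends $x$ far away, where a decaying weight $w$ is small.
\end{remark}

\section{Contraction of the synchronous coupling}

In this section we determine the exact range of the coupling method. For $0<p\le1$, let $d_p$ be the length distance of the metric $\br y^{p-1}|dy|$. It satisfies
\begin{equation}\label{dp}
\frac12\,\frac{|x-y|}{(\br x+\br y)^{1-p}}\le d_p(x,y)\le\frac2p\,\frac{|x-y|}{(\br x+\br y)^{1-p}} .
\end{equation}
For the lower bound, every path from $x$ to $y$ begins with a piece of Euclidean length $|x-y|$, on which $\br\cdot\le2(\br x+\br y)$. For the upper bound, integrate along the segment and use $\br{(1-s)x+sy}\ge|(1-s)\br x-s\br y|$. For random vectors $U,V$, put
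\[
D_p(U,V)=\E\,d_p(U,V)\quad(p\le1),\qquad D_p(U,V)=(\E|U-V|^p)^{1/p}\quad(p\ge1),
\]
and write $\bar p=\max(1,p)$. Each $D_p$ obeys the triangle inequality, and $1+D_p(U,0)$ is comparable to $(\E\br U^p)^{1/\bar p}$.

\begin{theorem}\label{thm:contract}
The following holds for \eqref{cont}, and for \eqref{disc} with any step size.

(i) For all $p>0$, $t\ge0$ and $x,y\in\R^d$,
\begin{equation}\label{main}
D_p(Y_t^x,Y_t^y)\le Ce^{\Lambda(p)t/\bar p}D_p(x,y),
\end{equation}
with $C$ locally uniform in $p$. No other coupling of the transition probabilities satisfies such a bound for all $x,y$ with a smaller exponent.

(ii) For each $p>0$, the following are equivalent:
\begin{itemize}
\item[(a)] there is a stationary distribution with a finite $p$-th moment;
\item[(b)] $p<\alpha$;
\item[(c)] there are $C,c>0$ such that $\E|Y_t^x-Y_t^y|^p\le Ce^{-ct}|x-y|^p$ for all $t,x,y$.
\end{itemize}

(iii) A stationary distribution exists if and only if $\alpha>0$, that is, if and only if (c) holds for some $p>0$. It is then unique. The limit $Y_t^*=\lim_{n\to\infty}\varphi_{-n,t}(x)$ exists almost surely, does not depend on $x$, and is a stationary solution determined by the past increments of $B$.
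\end{theorem}

\begin{proof}
(i) For $p\ge1$, \eqref{jensen} gives $\E\|J_t(x)\|^p\le\E\|\Phi_t\|^p$. Integrating along the segment from $x$ to $y$ and using Minkowski's inequality, we get \eqref{main}. For $p<1$ we need the following lemma.

\begin{lemma}\label{lem:smooth}
In the continuous case, uniformly over $x$, unit vectors $u$ and $a\in\R$,
\[
\int_0^1\E\big[\|J_s(x)\|\,|u\cdot Y_s^x+a|^{p-1}\big]ds\le C\br x^{p-1}.
\]
In the discrete case, the integrand at $s=1$ obeys the same bound. For each $p_0>0$, the constant is uniform in $p\in[p_0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put $U_s=(u\cdot Y_s^x+a)/\br x$ and fix $q\in(1-p_0,1)$. By \eqref{short}, it suffices to bound the mean of $\|J_s\|\,|U_s|^{p_0-1}\mathbf 1_{|U_s|\le1}$.

In the discrete case $U_1$ is Gaussian with variance at least $c$. Hence $\E|U_1|^{-q}\le C$, and H\"older's inequality applies.

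In the continuous case $U$ has diffusion coefficient $\sigma_s=|S^Tu|\br{Y_s^x}/\br x$. By \eqref{short} and Tanaka's formula, its expected local time up to time $1$ is at most $C$ at every level. The occupation formula gives
\[
\E\int_0^1|U_s|^{-q}\mathbf 1_{|U_s|\le1}\,\sigma_s^2\,ds\le C .
\]
All moments of $\|J_s\|$ and $1/\sigma_s$ are bounded, so H\"older's inequality applies again.
\end{proof}

Let $g_t(x)=\E[\|J_t(x)\|\br{Y_t^x}^{p-1}]$. Projecting onto the top left singular vector of $\Phi_t$, we get $|\Phi_ty+b_t|\ge\|\Phi_t\|\,|u_t\cdot y+a_t|$. Here the unit vector $u_t$ and the number $a_t$ are random but do not depend on $y$. By \eqref{jensen},
\begin{equation}\label{gt}
g_t(y)\le\E\big[\|\Phi_t\|^p\,|u_t\cdot y+a_t|^{p-1}\big].
\end{equation}
The chain rule and the Markov property give $g_{s+t}(x)\le\E[\|J_s(x)\|g_t(Y_s^x)]$. In the continuous case we also have $g_s\le C\br\cdot^{p-1}$ for $s\in[0,1]$, and hence $g_{t+1}\le Cg_{t+s}$. Average over $s$, insert \eqref{gt}, and apply Lemma \ref{lem:smooth} with $(u_t,a_t)$ held fixed. This yields
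\[
g_{t+1}(x)\le C\,\E\|\Phi_t\|^p\,\br x^{p-1}.
\]
In the discrete case the same follows by taking $s=1$. Thus $g_t(x)\le Ce^{\Lambda(p)t}\br x^{p-1}$ for all $t$. So $\varphi_{0,t}$ multiplies the $d_p$-length of any fixed curve by at most $Ce^{\Lambda(p)t}$ in expectation, which proves \eqref{main}.

For optimality, let $u$ be a unit vector. Under any coupling,
\[
D_p(Y_t^{Ru},Y_t^0)\ge D_p(R\Phi_tu+b_t,0)-D_p(b_t,0).
\]
Divide by $D_p(Ru,0)$ and let $R\to\infty$, noting that $d_p(y,0)\sim|y|^p/p$ at infinity. By Fatou's lemma the lower limit is at least $(\E|\Phi_tu|^p)^{1/\bar p}$. For one of the coordinate vectors $u$, this is at least $ce^{\Lambda(p)t/\bar p}$.

\medskip
(ii) and (iii). Assume (b). Comparing $\varphi_{s,s+n}(Y^0_s)$ with $\varphi_{s,s+n}(0)$ by \eqref{main}, we get $D_p(Y^0_{n+s},0)\le D_p(Y_n^0,0)+Ce^{\Lambda(p)n/\bar p}$ for $s\le1$. Therefore
\begin{equation}\label{moment}
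\sup_tD_p(Y^0_t,0)\le C\big(1-e^{\Lambda(p)/\bar p}\big)^{-1},
\end{equation}
with $C$ locally uniform in $p\in(0,\infty)$. If $p\ge1$, (c) is \eqref{main}. If $p<1$, then \eqref{main} and \eqref{moment} give $\E\br{Y_t^x}^p\le C\br x^p$. By \eqref{dp} and H\"older's inequality,
\begin{align*}
\E|Y_t^x-Y_t^y|^p&\le C\big(\E\,d_p(Y_t^x,Y_t^y)\big)^p\big(\E(\br{Y_t^x}+\br{Y_t^y})^p\big)^{1-p}\\
&\le Ce^{p\Lambda(p)t}\,d_p(x,y)^p\,(\br x+\br y)^{p(1-p)}\le Ce^{p\Lambda(p)t}|x-y|^p .
\end{align*}
So (b) implies (c).

Assume (c). Then $\E|\varphi_{-n-s,0}(x)-\varphi_{-n,0}(x)|^p\le Ce^{-cn}\br x^p$ for $s\le1$. As in \cite{WS}, it follows that $\varphi_{-n,0}(x)$ converges almost surely and in $L^p$ to a limit $Y_0^*$ that does not depend on $x$. The law of $Y_t^x$ converges to that of $Y_0^*$ for every $x$. By the Feller property, this law is the unique stationary distribution. This proves (a) and the assertions about $Y^*$.

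Now suppose only that a stationary distribution $\pi$ exists. We use the theorem of Bougerol and Picard \cite[Theorem 2.5]{BP}. It concerns i.i.d.\ affine recursions whose coefficients have finite $\log^+$ moments and leave no proper affine subspace invariant. If such a recursion has a stationary distribution, then its top Lyapunov exponent is negative. The theorem applies to $(X_n)$, because $X_1^x$ has a density. Hence $\E\log\|\Phi_n\|<0$ for some $n$, and so $\E\|\Phi_n\|^q<1$ for small $q>0$. Thus $\alpha>0$, and $\Phi_n\to0$ in probability.

Finally assume (a). Let $\xi,\xi'$ have law $\pi$, independent of each other and of the noise. Then $\Phi_n(\xi-\xi')=X_n^\xi-X_n^{\xi'}$ is a difference of two variables with law $\pi$. By uniform integrability, $\E|\Phi_n(\xi-\xi')|^p\to0$. Since $\pi$ has a density, compactness gives $\E|A(\xi-\xi')|^p\ge c\|A\|^p$ for all matrices $A$. Hence $\E\|\Phi_n\|^p\to0$, which gives (b).
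\end{proof}

\begin{remark}
(i) The description of stationarity and moments through $\alpha$ belongs to the classical theory of affine recursions. The new statements are \eqref{main}, the equivalence with (c), and the construction of $Y^*$ in the whole ergodic region.

(ii) Let $H=hI$ with $h>0$, and $\Sigma_g=\Sigma_H=I$. In the continuous case $|\Phi_tu|$ is a geometric Brownian motion, and $\Lambda(p)=p\big(\frac\eta2(d+p-2)-h\big)$. The condition of \cite[Section 4]{CDMM} is $\eta d^3<h$, and mean-square contraction as in \cite{HFBE} needs $\eta d<2h$. By Theorem \ref{thm:contract}, the coupling contracts exactly when $\eta(d-2)<2h$. In the plane this allows every learning rate.

(iii) For $z_{k+1}=az_k+s\sqrt{1+z_k^2}\,\xi_k$ with standard Gaussian $\xi_k$, property (c) is the geometric moment contraction of \cite{WS}. It holds for some $p$ exactly when $\E\log|a+s\xi|<0$. This includes values $|a|>1$, for which every one-step map has Lipschitz constant greater than one.
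\end{remark}

\section{Synchronization: from two points to all points}

Theorem \ref{thm:contract} concerns starting points fixed in advance. It leaves open the existence of unstable trajectories whose starting points depend on the noise. In this section we exclude them for the continuous dynamic, using the exterior powers in Theorem \ref{thm:filter}.

\begin{theorem}\label{thm:attractor}
Suppose that \eqref{cont} has a stationary distribution.

(i) There are constants $L,c>0$ and an almost surely finite random variable $K$ such that
\[
\|D\varphi_{0,t}(x)\|+\|D\varphi_{-t,0}(x)\|\le Ke^{-ct}\br x^L\qquad\text{for all }t\ge0\text{ and all }x\in\R^d .
\]

(ii) Almost surely, for every $R$, the quantities $\sup_{|x|\le R}|\varphi_{0,t}(x)-Y_t^*|$ and $\sup_{|x|\le R}|\varphi_{-t,0}(x)-Y_0^*|$ tend to zero exponentially fast. In particular, the random attractor is the single point $Y_0^*$.
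\end{theorem}

\begin{proof}
We first compactify the state space. For $\hat y=(y_0,y)\in\R^{d+1}\setminus\{0\}$, consider
\[
dy_0=0,\qquad dy=-My\,dt+|\hat y|\,S\,dB .
\]
On $\{y_0=1\}$ this is \eqref{cont}. On $\{y_0=0\}$ it is the homogeneous equation in the last sentence of Theorem \ref{thm:filter}. In the coordinates $(\log|\hat y|,\hat y/|\hat y|)$ the coefficients are smooth and depend only on the point of the sphere. Hence the solutions form a smooth flow $\psi_{s,t}$ that commutes with dilations. By the moment estimates for stochastic flows \cite{Ku}, there is a random variable $Q\ge1$ with $\E\log Q<\infty$ that bounds the $C^2$ norms of $\psi_{s,t}$ and $\psi_{s,t}^{-1}$ on $\{\frac12\le|\hat y|\le\frac32\}$ for all $0\le s\le t\le1$.

Let $J_t(\hat y)$ be the derivative of $\psi_{0,t}$ in the $y$ variables, and let $r_t(\hat y)=|\psi_{0,t}\hat y|/|\hat y|$. Both are continuous functions on the compact hemisphere $\mathbb S_+=\{|\hat y|=1,\ y_0\ge0\}$. Let $\theta$ be the unit time shift of the noise. The time-one map induces an invertible skew product on $\Omega\times\mathbb S_+$ over $\theta$. Fix $0<p<\min(1,\alpha)$, and choose $L$ so that
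\begin{equation}\label{L}
\E\log Q+L\Lambda(p)/p<0 .
\end{equation}
The sequence $F_n=\log\|J_n\|+L\log r_n$ is subadditive and continuous in $\hat y$, and $\max_{\mathbb S_+}|F_n|$ is integrable. For such sequences over an invertible ergodic base, the semiuniform ergodic theorem (\cite{Cao}, \cite[Lemma 2.6]{JK}) states that
\begin{equation}\label{var}
\lim_n\frac1n\,\E\max_{\mathbb S_+}F_n=\max_\mu\,\lim_n\frac1n\int F_n\,d\mu .
\end{equation}
Here $\mu$ ranges over the invariant probability measures of the skew product with marginal $\PP$, and the maximum is attained. We shall prove that $\lim F_n/n<0$ almost everywhere for every such $\mu$. This rests on two lemmas, which bound the same integral from above and from below.

\begin{lemma}\label{lem:upper}
Almost surely, for all $y_0\in\{0,1\}$, $1\le k\le d$ and $R\in\mathbb N$, the integrals
\[
I_n=\int_{|y|\le R}\|\wedge^kJ_n(y_0,y)\|\;|\psi_{0,n}(y_0,y)|^{p-k}\,dy
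\]
satisfy $\limsup_n\frac1n\log I_n\le\Lambda(p)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $A$ be an invertible matrix with singular values $s_1\ge\dots\ge s_d$, and let $b\in\R^d$. In singular coordinates we have $|Ay+b|^{p-k}\le\prod_{i\le k}|s_iy_i+b_i|^{p/k-1}$. Integrating one coordinate at a time gives
\[
\|\wedge^kA\|\int_{|y|\le R}|Ay+b|^{p-k}dy\le C_R\prod_{i\le k}s_i^{p/k}\le C_R\|A\|^p .
\]
By \eqref{jensen} and Fubini's theorem, $\E I_n\le C_R\,\E\|\Phi_n\|^p$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $f_n:\{|u|\le\frac12\}\to\R^d$ be $C^2$ maps with $f_n(0)=0$, $A_n=Df_n(0)$ invertible, and $\sup\|D^2f_n\|\le e^{o(n)}$. Put $A_{m,j}=(A_m\cdots A_1)(A_j\cdots A_1)^{-1}$. Suppose that $P_n$ are projections of rank $k\ge1$ such that $A_nP_{n-1}=P_nA_n$ and
\begin{equation}\label{dich}
\max_{0\le j\le m\le n}\big(\|A_{m,j}(I-P_j)\|+\|A_{j,m}P_m\|\big)\le e^{o(n)} .
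\end{equation}
Let $f^{(n)}=f_n\circ\dots\circ f_1$, and let $\mathcal U_n$ be the set of points whose orbit stays in $\{|u|<\frac12\}$ at times $0,\dots,n$. Then
\[
\int_{\mathcal U_n}\|\wedge^kDf^{(n)}(u)\|\,du\ge e^{-o(n)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Choose $\Gamma=e^{o(n)}$ with $\Gamma\ge2n$ that bounds the left side of \eqref{dich} and the second derivatives of $f_1,\dots,f_n$. The remainders $R_j(u)=f_j(u)-A_ju$ satisfy $|R_j(u)|\le\Gamma|u|^2$. Put $\rho=\Gamma^{-3}$, and take $a\in\operatorname{ran}P_n$ and $b\in\ker P_0$ of norm at most $\rho/(4\Gamma)$. For sequences $(u_0,\dots,u_n)$ with all $|u_m|\le\rho$, define
\[
u_m'=A_{m,0}b+A_{m,n}a+\sum_{j=1}^mA_{m,j}(I-P_j)R_j(u_{j-1})-\sum_{j=m+1}^nA_{m,j}P_jR_j(u_{j-1}).
\]
Then $|u_m'|\le\rho/2+n\Gamma^2\rho^2\le\rho$, so Brouwer's theorem gives a fixed point. It satisfies $u_m=f_m(u_{m-1})$, $(I-P_0)u_0=b$ and $P_nu_n=a$.

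Thus the image of $\mathcal U_n$ under $\Psi(u)=((I-P_0)u,\,P_nf^{(n)}(u))$ contains a product of two balls of radius $\rho/(4\Gamma)$ in $\ker P_0\times\operatorname{ran}P_n$. By the area formula, $\int_{\mathcal U_n}|\det D\Psi|\ge c\,\Gamma^{-4d}$. Since $|\det D\Psi|\le\Gamma^d\|\wedge^kDf^{(n)}\|$, the lemma follows.
\end{proof}

Fix an invariant measure $\mu$ and a $\mu$-typical point $(\omega,\hat y)$. Rescale $\hat y=(y_0,y)$ so that $y_0\in\{0,1\}$, and write $\hat y_n=\psi_{0,n}\hat y$. The limits
\[
\kappa=\lim_n\frac1n\log r_n,\qquad\chi=\lim_n\frac1n\log\|J_n\|
\]
exist, and $\chi\le\E\log Q$. Define $f_n$ by
\[
\psi_{n-1,n}\big(\hat y_{n-1}+|\hat y_{n-1}|(0,u)\big)=\hat y_n+|\hat y_n|\,(0,f_n(u)).
\]
Then $A_{n,0}=J_n/r_n$. By homogeneity, the norms of $A_n^{\pm1}$ and $D^2f_n$ are at most $Q(\theta^{n-1}\omega)^2=e^{o(n)}$.

Apply the two-sided Oseledets theorem \cite{Ar} to the cocycle $J_n/r_n$. Let $P_n$ project onto the sum of the Oseledets spaces with nonnegative exponents, along the remaining ones, and let $k$ be its rank. On the space with exponent $\lambda$ we have $|A_{n,0}u|=e^{\lambda n+o(n)}|u|$ uniformly in $u$, and the projections of the Oseledets splitting have norms $e^{o(n)}$ along the orbit. This gives \eqref{dich}.

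Suppose $k\ge1$. For $u\in\mathcal U_n$ and $y'=y+|\hat y|u$, we have
\[
J_n(y_0,y')=r_nDf^{(n)}(u),\qquad|\psi_{0,n}(y_0,y')|\le\tfrac32|\hat y|\,r_n .
\]
For $R$ large, Lemma \ref{lem:lower} therefore gives $I_n\ge r_n^p\,e^{-o(n)}$. Together with Lemma \ref{lem:upper}, this shows that
\begin{equation}\label{key}
k\ge1\quad\Longrightarrow\quad\kappa\le\Lambda(p)/p<0 .
\end{equation}

If $y_0=1$, the first coordinate of the orbit on $\mathbb S_+$ is $1/|\hat y_n|$, and Poincar\'e recurrence forces $\kappa=0$. By \eqref{key} we have $k=0$, so $\lim F_n/n=\chi<0$.

If $y_0=0$, Euler's relation for homogeneous maps gives $|J_ny|=r_n|y|$. So $0$ is an exponent of the cocycle, and $k\ge1$. By \eqref{key} and \eqref{L}, $\lim F_n/n=\chi+L\kappa<0$.

Hence the quantity in \eqref{var} is negative. By Kingman's theorem, applied to $\theta$ and to $\theta^{-1}$, both $\frac1n\max F_n(\omega,\cdot)$ and $\frac1n\max F_n(\theta^{-n}\omega,\cdot)$ converge to it almost surely. Passing to noninteger times adds only $o(n)$ to these maxima. Since $r_t(1,x)\ge1/\br x$, assertion (i) follows.

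For (ii), we have $Y_t^*=\varphi_{0,t}(Y_0^*)$ and $Y_0^*=\varphi_{-t,0}(Y_{-t}^*)$. Moreover $\br{Y^*_{-t}}=e^{o(t)}$ by stationarity, because $\E\sup_{0\le t\le1}\br{Y_t^*}^p<\infty$. It remains to integrate (i) along segments.
\end{proof}

\begin{remark}
When $H$ commutes with $\Sigma_H$, there is also a quantity that decreases along every path. For two solutions $Y,Y'$ of \eqref{cont}, put $V=Y/\br Y-Y'/\br{Y'}$. It\^o's formula gives
\[
d\big(\br Y\br{Y'}-Y\cdot Y'\big)=-\br Y\br{Y'}\;V^T\big(M+\tfrac12SS^T\big)V\,dt,
\]
with no martingale term. The expression on the left is the hyperbolic cosine of the distance between $(\br Y,Y)$ and $(\br{Y'},Y')$ in the hyperboloid model, on which the noise acts by Lorentz boosts. In the commuting case $M=H$, so for positive definite $H$ this distance never increases. In general the quadratic form may be indefinite.
\end{remark}

\section{First exit time: continuous and discrete paths}

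In this section we return to the coordinates of \eqref{orig}. Let $v_t$ and its discretization $z_k=\Sigma_H^{-1/2}Z_k$ start at $0$ and be driven by the same $B$. Put
\[
\tau_r=\inf\{t:|v_t|\ge r\},\qquad\bar\tau_r=\min\{k:|z_k|\ge r\}.
\]
The comparison in \cite[Section 6]{CDMM}, which follows the strategy of \cite{NSGR}, is one-dimensional, and its error grows with the number of steps. The contraction removes both restrictions. Below, $\Lambda$ and $\alpha$ refer to the continuous dynamic, and constants do not depend on $\epsilon$, $r$ or $\delta$.

\begin{theorem}\label{thm:exit}
Suppose that \eqref{orig} has a stationary distribution, and let $0<\gamma<\frac12$. For all $\epsilon,\delta\in(0,\frac12]$ and $r\ge2$,
\[
\PP\big[\tau_{(1-\delta)r}\le\epsilon\bar\tau_r\le\tau_{(1+\delta)r}\big]\ge1-\frac{C\epsilon^\gamma(\log r)^3}{\delta}.
\]
\end{theorem}

\begin{proof}
Put $\ell=2/\alpha+\log r$ and $p=\alpha-1/\ell\in[\alpha/2,\alpha)$. Then $r^{-p}\le e\,r^{-\alpha}$, and convexity gives $\Lambda(p)\le-c/\ell$. So \eqref{moment} yields $\sup_tD_p(Y_t,0)\le C\ell$. We may assume that $\ell^2\epsilon^\gamma/\delta$ is smaller than any fixed constant, since otherwise the claim is trivial.

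Write $\bar Z_t=Z_{\lfloor t/\epsilon\rfloor}$ and $T=\epsilon\lceil1/\epsilon\rceil\in[1,2]$. For every $q\ge1$, the classical strong error bound for Lipschitz coefficients \cite[Chapter 7]{Pa} and \eqref{short} give
\begin{equation}\label{euler}
\Big(\E\sup_{t\le T}|Y_t^y-\bar Z_t^z|^q\Big)^{1/q}\le C\big(|y-z|+\epsilon^\gamma\br y\big).
\end{equation}
The next two lemmas control the error at all times and the length of time that we must cover.

\begin{lemma}\label{lem:unif}
We have $\sup_kD_p(Y_{k\epsilon},Z_k)\le C\ell^2\epsilon^\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
For $t\le T$, \eqref{euler} gives $D_p(Y_t^z,\bar Z_t^z)\le C\epsilon^\gamma(1+D_p(z,0))$. When $p<1$, this also uses \eqref{dp} and the moments of $\br z/\br{Y_t^z}$.

Cut $[0,k\epsilon]$ at the multiples $t_j$ of $T$. Apply the triangle inequality to the variables $\varphi_{t_j,k\epsilon}(\bar Z_{t_j})$, which lead from $Y_{k\epsilon}$ to $Z_k$. By \eqref{main}, the errors $e_k=D_p(Y_{k\epsilon},Z_k)$ satisfy
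\[
e_k\le C\epsilon^\gamma\sum_{t_j<k\epsilon}e^{-c(k\epsilon-t_j)/\ell}\big(1+D_p(\bar Z_{t_j},0)\big)\le C\ell\epsilon^\gamma\Big(\ell+\max_{i<k}e_i\Big).
\]
Since $C\ell\epsilon^\gamma\le\frac12$, the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:time}
There is $m\le Cr^\alpha\ell$ such that $\PP[\tau_{2r}>jm]\le2^{-j}$ for all $j\in\mathbb N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:time}]
For $R\ge2$, let $\sigma$ be the first time at which $\|\Phi_t\|=R$. By Lemma \ref{lem:Lambda} and the strong Markov property,
\[
1\le\E\|\Phi_t\|^\alpha\le CR^{\alpha/2}e^{\Lambda(\alpha/2)t}+CR^\alpha\,\PP[\sigma\le t].
\]
Hence $\PP[\sigma\le C\log R]\ge cR^{-\alpha}$.

Since $X_1^x$ is conditionally Gaussian, there is $a_0>0$ such that $\PP[|u\cdot X_1^x+a|\ge a_0]\ge\frac12$ for all $x$, all unit vectors $u$ and all $a\in\R$. Run the affine flow from time $1$ until its linear part has norm $R$. This flow is independent of $X_1^x$. Projecting onto its top singular vector, we see that $|X|$ reaches $a_0R$ by time $1+C\log R$ with probability at least $cR^{-\alpha}/2$, from every starting point. The processes $X$ and $Y$ have the same law. Take $R$ to be a large multiple of $r$, and iterate by the Markov property.
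\end{proof}

Let $\mathcal E_n$ be the event that $|v_{nT}|\le2r$ and $|v_t-z_{\lfloor t/\epsilon\rfloor}|>\delta r$ for some $t\in[nT,(n+1)T]$. Given $(Y_{nT},\bar Z_{nT})=(y,z)$, its probability is zero unless $\br y\le Cr$. By \eqref{euler}, it is at most
\[
C\min\Big\{1,\Big(\frac{|y-z|+\epsilon^\gamma\br y}{\delta r}\Big)^{\bar p}\Big\}.
\]
If $p<1$ and $\br y\le Cr$, then \eqref{dp} bounds this by $C\delta^{-1}r^{-p}\big(d_p(y,z)+\epsilon^\gamma\br y^p\big)$. For both $p<1$ and $p\ge1$, taking expectations and using Lemma \ref{lem:unif} gives
\[
\PP[\mathcal E_n]\le Cr^{-p}(\ell^2\epsilon^\gamma/\delta)^{\bar p}\le Cr^{-\alpha}\ell^2\epsilon^\gamma/\delta .
\]
Sum over $n\le m\lceil\log_2(1/\epsilon)\rceil$ and use Lemma \ref{lem:time}. Outside an event of probability $C\delta^{-1}\ell^3\epsilon^\gamma\log(1/\epsilon)$, we then have
\[
|v_t-z_{\lfloor t/\epsilon\rfloor}|\le\delta r\qquad\text{for all }t\le\tau_{2r}.
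\]
Taking $t=\tau_{(1+\delta)r}$ gives $\epsilon\bar\tau_r\le\tau_{(1+\delta)r}$. Taking $t=\epsilon\bar\tau_r$ then gives $\tau_{(1-\delta)r}\le\epsilon\bar\tau_r$. The factor $\log(1/\epsilon)$ is absorbed by running the argument with a slightly larger $\gamma$.
\end{proof}

\begin{remark}
(i) Up to the error in Theorem \ref{thm:exit}, the probability $\PP[\bar\tau_r>K]$ lies between $\PP[\tau_{(1-\delta)r}>K\epsilon]$ and $\PP[\tau_{(1+\delta)r}>K\epsilon]$ for every $K$. For fixed $\delta$, the error tends to zero even for radii as large as $\exp(\epsilon^{-a})$ with $a<\frac16$.

(ii) We have not tracked how the constants depend on $d$, $\eta$ and the matrices. In particular, $\eta$ is held fixed in Theorem \ref{thm:exit}. Theorem \ref{thm:attractor} is proved only for the continuous dynamic, and our discrete results use the Gaussian law of the increments.
\end{remark}

\begin{thebibliography}{99}\small
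\bibitem{Ar} L. Arnold, \emph{Random Dynamical Systems}, Springer, 1998.
\bibitem{BK} M. Borkovec, C. Kl\"uppelberg, The tail of the stationary distribution of an autoregressive process with ARCH(1) errors, \emph{Ann. Appl. Probab.} 11 (2001).
\bibitem{BP} P. Bougerol, N. Picard, Strict stationarity of generalized autoregressive processes, \emph{Ann. Probab.} 20 (1992).
\bibitem{Cao} Y. Cao, On growth rates of sub-additive functions for semi-flows: determined and random cases, \emph{J. Differential Equations} 231 (2006).
\bibitem{CDMM} W. Chen, W. Du, Z.-M. Ma, Q. Meng, Power-law dynamic arising from machine learning, arXiv preprint, June 2023.
\bibitem{DF} P. Diaconis, D. Freedman, Iterated random functions, \emph{SIAM Review} 41 (1999).
\bibitem{DT} P. Doukhan, L. Truquet, Functional dependence and synchronous coupling in ergodic autoregressions, arXiv:2607.08567.
\bibitem{ELL} K. D. Elworthy, Y. Le Jan, X.-M. Li, \emph{On the Geometry of Diffusion Operators and Stochastic Flows}, Lecture Notes in Math. 1720, Springer, 1999.
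\bibitem{EY} K. D. Elworthy, M. Yor, Conditional expectations for derivatives of certain stochastic flows, \emph{S\'eminaire de Probabilit\'es} 27 (1993), 159--172.
\bibitem{FGS} F. Flandoli, B. Gess, M. Scheutzow, Synchronization by noise, \emph{Probab. Theory Related Fields} 168 (2017), 511--556.
\bibitem{GGH} B. Gess, R. S. Gvalani, S. Hu, Weak synchronisation for McKean--Vlasov SDEs, arXiv:2609.09100.
\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, L. Zhu, The heavy-tail phenomenon in SGD, arXiv:2006.04740.
\bibitem{HFBE} Y. He, T. Farghly, K. Balasubramanian, M. A. Erdogdu, Mean-square analysis of discretized It\^o diffusions for heavy-tailed sampling, arXiv:2303.00570.
\bibitem{HM} L. Hodgkinson, M. W. Mahoney, Multiplicative noise and heavy tails in stochastic optimization, arXiv:2006.06293.
\bibitem{JK} T. J\"ager, G. Keller, Random minimality and continuity of invariant graphs in random dynamical systems, arXiv:1211.5885.
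\bibitem{JKR} Z. Jiao, M. Keller-Ressel, Emergence of heavy tails in homogenized stochastic gradient descent, arXiv:2402.01382.
\bibitem{KP} C. Kl\"uppelberg, S. Pergamenchtchikov, The tail of the stationary distribution of a random coefficient AR($q$) model, \emph{Ann. Appl. Probab.} 14 (2004).
\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{LTE} Q. Li, C. Tai, W. E, Stochastic modified equations and adaptive stochastic gradient algorithms, \emph{ICML}, 2017.
\bibitem{Ling} S. Ling, A double AR($p$) model: structure and estimation, \emph{Statistica Sinica} 17 (2007).
\bibitem{Meng} Q. Meng, S. Gong, W. Chen, Z.-M. Ma, T.-Y. Liu, Dynamic of stochastic gradient descent with state-dependent noise, arXiv:2006.13719.
\bibitem{NSGR} T. H. Nguyen, U. \c{S}im\c{s}ekli, M. G\"urb\"uzbalaban, G. Richard, First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise, arXiv:1906.09069.
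\bibitem{Pa} G. Pag\`es, \emph{Numerical Probability}, Springer, 2018.
\bibitem{Pr} F. Przytycki, An upper estimation for topological entropy of diffeomorphisms, \emph{Invent. Math.} 59 (1980).
\bibitem{St} D. Steinsaltz, Locally contractive iterated function systems, \emph{Ann. Probab.} 27 (1999).
\bibitem{WS} W. B. Wu, X. Shao, Limit theorems for iterated random functions, \emph{J. Appl. Probab.} 41 (2004).
\end{thebibliography}

\end{document}
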